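# Stationary Gibbs Classifiers in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gibbs classifiers on a completely connected graph of $n$ pixels whose weights are an arbitrary nonnegative function of the displacement between pixels. All data are integers bounded by a polynomial in $n$. For $k+1$ labels, an exponential or Gaussian prior, and arbitrary data terms, a randomized algorithm finds an optimal Bayes decision rule exactly, with high probability, in time $(kn)^{2-1/21+o(1)}$. For fixed $k$ this is polynomially less than the number of arcs. For the exponential prior and convex data terms, time $n^{2-1/42+o(1)}$ suffices for every $k$.

Both results follow from a subquadratic minimum cut algorithm. It applies whenever the capacity matrix is a positive combination, with polynomially bounded integer coefficients, of polylogarithmically many zero–one matrices that allow fast access to entries and almost linear time multiplication by vectors.

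## 1. Introduction

Greig, Porteous, and Seheult [2] computed the maximum a posteriori estimator of a binary Gibbs field as a minimum cut. Zalesky [1] treated any finite set of numerical labels on a completely connected graph; related reductions are due to Ishikawa [3] and Hochbaum [4]. The running times in [1] are $O(kn^3)$ for the exponential prior and $O((kn)^3)$ for the Gaussian prior.

Maximum flow now takes almost linear [5], and even near-linear [6], time in the number of arcs. Two labels on a complete graph therefore cost $n^{2+o(1)}$, and no method that builds the graph can be faster. Yet a stationary field has only $O(n)$ parameters, and the fast Fourier transform evaluates the energy of a binary labeling in time $n^{1+o(1)}$. We show that it also accelerates exact minimization.

Fast convolution is widely used for approximate inference in fully connected fields, with Gaussian weights [7] and with general stationary weights [8]. Graph cuts have been adapted to weights that are constant on pairs of superpixels [9]. Cut sparsifiers [10] give approximate minima. Graph compression by bicliques [11] does not cover all stationary weights, since some circulant matrices have $n^{2-o(1)}$ ones and no all-ones square submatrix of polylogarithmic order [12]. The subquadratic algorithm of [13] concerns unweighted graphs and counts cut queries rather than time. We know of no earlier exact algorithm with exponent below $2$ for all stationary fields, even with two labels.

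Our algorithm improves a fractional solution in $O(\log n)$ phases. Each phase lists a small fraction of the edges and groups the rest into dense expanders. An invariant passed between phases shows that no good solution can deform these expanders much. Their contribution can then be treated as a smooth function, whose gradient is obtained by convolutions. The listed edges are paid for once per phase, although the gradient is recomputed many times.

We use the dynamic min-ratio cut structure of van den Brand et al. [14], the expander decomposition of Saranurak and Wang [15], and local expansions as in the multipole method [16]. The descent in Lemma 6 follows [5, 14]. Keeping one graph decomposition throughout a long step is also a feature of [6].

## 2. Description of the models

Let $V$ be a box of $n$ points in $\mathbb Z^d$, with $d$ fixed, and let $\mathcal M=\{m(0)<\dots<m(k)\}$ be the set of labels. The optimal Bayes decision rules $\widehat{\mathbf m}_{\exp}$ and $\widehat{\mathbf m}_{\rm gaus}$ minimize

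$$U_p(\mathbf m)=\sum_{i\in V}D_i(m_i)+\sum_{i,j\in V}\beta_{i,j}|m_i-m_j|^p,\qquad \mathbf m\in\mathcal M^V,\tag{1}$$

for $p=1$ and $p=2$, respectively. Here $D_i$ is the negative log-likelihood of the $i$th observation. In [1] it equals $\lambda_i|f_i-m_i|$ or $\lambda_i(f_i-m_i)^2$.

The field is *stationary* if $\beta_{i,j}\ge0$ depends only on $i-j$. The weights are given by a table, and no smoothness or decay is assumed. The labels, weights, and values of $D_i$ are integers bounded by $n^{O(1)}$, each accessible in time $n^{o(1)}$. "With high probability" means with probability at least $1-n^{-c}$ for any prescribed constant $c$.

**Theorem 1.** *For such a stationary field, randomized algorithms do the following with high probability.*

(i) *For arbitrary $D_i$, they find $\widehat{\mathbf m}_{\exp}$ and $\widehat{\mathbf m}_{\rm gaus}$ in time $(kn)^{2-1/21+o(1)}$.*

(ii) *If every $D_i$ is convex, they find $\widehat{\mathbf m}_{\exp}$ in time $n^{2-1/42+o(1)}$.*

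Call an $n\times n$ matrix *fast* if it is given as $\sum_j\gamma_jA_j$ with $\log^{O(1)}n$ summands, where:

- the $\gamma_j$ are positive integers bounded by $n^{O(1)}$;
- the $A_j$ are zero–one matrices, and any entry can be read in time $n^{o(1)}$;
- $A_j$ and $A_j^\top$ can be multiplied by a vector of $\log^{O(1)}n$-bit integers in time $n^{1+o(1)}$.

Stationary weights form a fast matrix: expand them in binary and use the fast Fourier transform.

**Theorem 2.** *Let $\beta$ be the sum of a fast matrix and a nonnegative integer matrix given by a list of at most $n^{41/21}$ entries. Let $h$ be an integer vector, and let all entries be bounded by $n^{O(1)}$. A randomized algorithm finds, with high probability, a minimizer of*

$$\sum_{u,v}\beta_{u,v}b_u(1-b_v)+\sum_uh_ub_u,\qquad b\in\{0,1\}^n,\tag{2}$$

*in time $n^{2-1/21+o(1)}$.*

*Remark.* The algorithm returns a cut, not a flow. The factor $n^{o(1)}$ is large, and we claim neither practical speed nor optimality of the exponent.

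## 3. Evaluation of optimal classifiers

We first prove Theorem 2. Assume that $n$ is large and put

$$\delta=n^{-1/21},\qquad \kappa=\delta^2,\qquad \eta=2^{-\sqrt{\log n}}.$$

The notation $\tilde O$ hides powers of $\log n$ only. Thus $\tilde O(\eta)=o(1)$ and $1/\eta=n^{o(1)}$.

### The relaxation and its invariant

Introduce an edge $e=(u,v)$ of weight $\beta_e=\gamma_j$ for each nonzero entry of each $A_j$, and an edge for each listed entry. There are $\tilde O(n^2)$ edges. Write $x_e=x_u-x_v$.

We have $2b_u(1-b_v)=|b_u-b_v|+b_u-b_v$, and the row and column sums of $\beta$ are obtained by matrix–vector products. Hence twice the function (2) is, up to a constant, the restriction to Boolean vectors of

$$F(x)=\sum_e\beta_e|x_e|+\sum_v\bigl(h_v^0|x_v|+h_v^1|x_v-1|\bigr),\qquad x\in\mathbb R^n,\tag{3}$$

with integers $h_v^0,h_v^1\ge1$. Let $F^*=\min F$. Since $F(x)\ge\int_0^1F(\mathbb 1_{x>t})\,dt$, the minimum is attained at a Boolean vector. By integrality, if $F(x)\le F^*+G$, a uniformly random threshold $t$ gives a minimizer with probability at least $1-G$.

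For $G>0$ and $x\in\mathbb R^n$ put

$$\mu=\frac{\eta G}{n^2},\qquad \Gamma(y)=F(y)-F^*+G,\qquad w_e=\min\Bigl\{\beta_e,\frac{\mu}{|x_e|}\Bigr\},$$

$$N_e(y)=w_e|y_e|+\beta_e\bigl(-y_e\operatorname{sgn}x_e\bigr)^+.$$

A pair $(x,X)$, where $X$ is a set of at most $\delta n$ vertices, is a *$G$-state* if $F(x)\le F^*+G$ and

$$\sum_{e\text{ with no end in }X}N_e(y)\le240\,\Gamma(y)\qquad\text{for all }y\in\mathbb R^n.\tag{4}$$

Thus stretching short edges, or reversing edges, raises the energy.

**Proposition 3.** *Let $n^{-O(1)}\le G\le n^{O(1)}$. From a $G$-state one can compute a $(G/2)$-state, with high probability, in time $\delta n^{2+o(1)}$.*

The pair $(0,\varnothing)$ is an $F(0)$-state. So $O(\log n)$ applications of Proposition 3, followed by a random threshold, prove Theorem 2. We now fix a $G$-state $(x,X)$ and prove the proposition.

### Partition of the edges

A *piece* $P$ is the bipartite graph of a submatrix of some $A_j$ whose rows and columns avoid $X$. Its *nodes* are its rows and columns, and all its edges have weight $\beta=\gamma_j$. Different occurrences of a vertex count as different nodes. For a node $u$, we write $y_u$ for the value of $y$ at the corresponding vertex.

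**Lemma 4.** *In time $\delta n^{2+o(1)}$, with high probability, the edges can be partitioned into a list of $\tilde O(\delta n^2)$ explicit edges and $\tilde O(1/\kappa)$ pieces with $\tilde O(n)$ nodes in total. Each piece has a scale $\sigma=\sigma_P\in[\mu/\beta,n^{O(1)}]$ such that:*

(a) *the values of $x$ on $P$ lie in an interval of length $4\sigma$;*

(b) *either $\beta\sigma=\mu$ (a flat piece), or all $x_e$ in $P$ have the same sign and $|x_e|\ge\sigma$ (an oriented piece);*

(c) *at least $\kappa n|A|$ edges of $P$ leave any set $A$ of at most half of its nodes.*

In particular, $w_e\ge\mu/(4\sigma)$ on $P$, and every degree in $P$ is at least $\kappa n$.

*Proof.* Make explicit the listed entries and the edges meeting $X$.

*Rectangles.* For each $j$, consider the nested grids on $\mathbb R$ with mesh $\sigma=2^i\mu/\gamma_j$, $i\ge0$. Assign a pair $(u,v)$ outside $X$ to the largest mesh at which the cells of $x_u$ and $x_v$ are neither equal nor adjacent. If there is none, assign it to the smallest mesh.

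Pairs with the same mesh and cells form a rectangle $I\times I'$ satisfying (a) and (b). The vector $x$ is polynomially bounded, so there are $O(\log n)$ meshes. Each cell has $O(1)$ partners. The rectangles therefore have $\tilde O(n)$ nodes in total. Read those with at most $\kappa n$ nodes and make their edges explicit. There remain $\tilde O(1/\kappa)$ rectangles.

*Expanders.* In a remaining rectangle with $\nu$ nodes, sample each entry with probability $p=\delta^3$. For a fixed edge set, Bernstein's inequality shows that its sampled size divided by $p$ is within $n^{1.6}$ of its true size, except with probability $\exp(-\Omega(pn^{1.2}))$. As $pn^{1.2}>n^{1.05}$, this holds simultaneously for the $n^{O(n)}$ edge sets that join two node sets or cross a partition. With high probability all sampled degrees are at most $2pn$.

Add loops to make every sampled degree $\lceil2pn\rceil$. By [15], a graph with $M$ edges can be partitioned in time $\tilde O(M/\phi)$, with high probability, into classes of conductance at least $\phi$, with $\tilde O(\phi M)$ edges between classes. Conductance is measured with the original degrees. Take $\phi=4\kappa$. The total time is $\tilde O(pn^2/\kappa)=\tilde O(\delta n^2)$. Any set $A$ of at most half of a class sends at least $8\kappa pn|A|$ sampled edges to the rest of that class.

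Discard the classes with fewer than $\kappa n$ nodes. In each other class, compute the true degrees by two products and discard the set $Z$ of nodes of degree below $4\kappa n$. Comparison with the sample gives $4\kappa n|Z|\le2n^{1.6}$, so $|Z|\le n^{0.7}$. What remains is a piece with minimum degree at least $3\kappa n$. This proves (c) for $|A|\le\kappa n$. For larger $A$, the number of leaving edges is at least

$$8\kappa n|A|-2n^{1.6}-n^{1.7}\ge\kappa n|A|,$$

because $\kappa^2n^2>n^{1.8}$.

*Listing the other edges.* A rectangle has $\tilde O(\kappa n\nu)+n^{1.6}$ edges between classes, and at most $\kappa n\nu$ edges inside small classes. Each set $Z$ meets at most $n^{1.7}$ edges. Altogether $\tilde O(\kappa n^2)$ edges remain to be listed.

Group the columns of each rectangle by piece, with one more group for columns in no piece. Cut the groups into blocks of at most $\lceil1/\delta\rceil$ columns, obtaining $\tilde O(\delta n)$ blocks in all. Multiply $A_j$ by the indicator of each block. Read the block in every row of the rectangle that has a nonzero count and is not in the block's piece. This takes time $\delta n^{2+o(1)}+\kappa n^{2+o(1)}/\delta=\delta n^{2+o(1)}$. ∎

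Give each node $u$ a new variable $z_u$. Define $\widehat F(y,z)$ from $F(y)$ by replacing $|y_u-y_v|$, on every edge of every piece, with

$$|y_u-z_u|+|z_u-z_v|+|z_v-y_v|.$$

Then $\widehat F(y,z)\ge F(y)$. The outer summands combine into one *link* $\beta\deg_P(u)|y_u-z_u|$ for each node.

Let $\operatorname{med}_P$ be a median of $y$ on $P$, and put $W=\Gamma(y)/(\eta^3\kappa^2G)$. To *clip* $y_u$ means to project it onto $[\operatorname{med}_P-W\sigma,\operatorname{med}_P+W\sigma]$.

**Lemma 5.** *Let $y\in\mathbb R^n$, and let each $\zeta_u$ be either $y_u$ or its clipped value. Then*

$$\sum_P\sum_{u\in P}\frac{|y_u-\operatorname{med}_P|}{\sigma_P}=O\Bigl(\frac{n\Gamma(y)}{\eta\kappa G}\Bigr),\tag{5}$$

$$\widehat F(y,\zeta)\le F(y)+O(\eta\Gamma(y)).\tag{6}$$

*Proof.* Integrating (c) over the level sets of $y$ gives $\kappa n\sum_{u\in P}|y_u-\operatorname{med}_P|\le\sum_{e\in P}|y_e|$. Now (5) follows from $w_e\ge\mu/(4\sigma)$ and (4). Consequently, at most $\eta\kappa n$ nodes lie outside their clipping intervals.

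To prove (6), count the crossings of a level $t$ by the sequence $y_u,\zeta_u,\zeta_v,y_v$. If $t$ is inside the clipping interval, there are as many as for $y_u,y_v$. Otherwise let $A_t$ be the set of nodes of $P$ whose $y$-values lie beyond $t$, as seen from the median. There are at most two extra crossings, and none unless both $u$ and $v$ lie in $A_t$. Thus $P$ contributes at most $2\beta\int e(A_t)\,dt$ to $\widehat F(y,\zeta)-F(y)$, where $e(A_t)$ counts the edges inside $A_t$.

Each node of $A_t$ has at most $\eta\kappa n$ neighbors inside $A_t$ and at least $\kappa n/2$ outside. So $e(A_t)$ is at most $2\eta$ times the number of edges leaving $A_t$ from its rows, and the same holds for its columns.

In an oriented piece, one of these two families consists of edges that cross $t$ with $y_ex_e<0$. The contribution of the piece is then at most $4\eta\beta\sum_{e\in P}(-y_e\operatorname{sgn}x_e)^+$. In a flat piece it is at most $4\eta\beta\sum_{e\in P}|y_e|$, and $\beta\le4w_e$. Apply (4). ∎

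### Descent on the explicit terms

Consider a connected graph with between $n$ and $n^2$ edges. It carries edge weights $\omega_i\in[n^{-O(1)},n^{O(1)}]$, a vertex vector $g$ with zero sum, and vertex potentials $\pi$. Write $\pi_i$ for the potential difference on edge $i$, and $\|\Delta\|_\omega=\sum_i\omega_i|\Delta_i|$.

**Theorem** (dynamic min-ratio cut [14]). *There are $\alpha=n^{o(1)}$ and a deterministic data structure, with almost linear initialization time, that supports the following in amortized time $n^{o(1)}$ each: replacing an edge, transferring an amount between two coordinates of $g$, and reading a potential. It maintains an implicit vertex set $C$ and numbers $\bar g=\langle g,\mathbb 1_C\rangle\le0$ and $\bar u\ge\|\mathbb 1_C\|_\omega$ with*

$$\bar g/\bar u\le\alpha^{-1}\min_\Delta\langle g,\Delta\rangle/\|\Delta\|_\omega.$$

*It can also add $t\mathbb 1_C$ to $\pi$, for $0<t\le1/\bar u$. It then reports every edge on which $\omega_i\pi_i$ has changed by a prescribed amount $s\le 1$ since the edge was inserted or last reported. The amortized time and number of reports per addition are $n^{o(1)}/s$.*

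Call a differentiable function $g_i$ *$\theta$-regular with weight* $\omega_i(t)>0$ if, almost everywhere,

$$|g_i''|\le\omega_i^2/\theta,\qquad|\omega_i'|\le\omega_i^2/\theta,\tag{7}$$

where $g_i'$ and $\omega_i$ are locally Lipschitz.

**Lemma 6.** *Let $\Psi(\pi)=\langle\ell,\pi\rangle+\sum_ig_i(\pi_i)$, where $\ell$ has zero sum and the $g_i$ are $\theta$-regular. Suppose that $\Psi$ is bounded below, and that $\theta$ and the weights stay in $[n^{-O(1)},n^{O(1)}]$ while $\Psi$ decreases. One can decrease $\Psi$ until*

$$\langle\nabla\Psi(\pi),\Delta\rangle+\tfrac12\|\Delta\|_\omega\ge0\qquad\text{for all }\Delta.\tag{8}$$

*After one initialization, a run that lowers $\Psi$ by $D$ takes amortized time $(1+D/\theta)n^{o(1)}$. Between runs, a term or a pair of coordinates of $\ell$ can be changed in amortized time $n^{o(1)}$.*

*Proof.* Scale so that $\theta=1$, and put $s=1/(200\alpha)$. For each edge store a reference argument $\bar t$. Give the structure the weights $\bar\omega$ and the gradient computed at these arguments. Refresh an edge whenever it is reported.

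The function $1/\omega_i$ is $1$-Lipschitz. Hence $\bar\omega_i|t-\bar t|\le2s$ implies $|\omega_i(t)-\bar\omega_i|\le3s\bar\omega_i$ and $|g_i'(t)-g_i'(\bar t)|\le3s\bar\omega_i$.

If $\bar g\ge-\bar u/(4\alpha)$, then $\langle\nabla\Psi,\Delta\rangle\ge-(\frac14+3s)\|\Delta\|_{\bar\omega}$ for all $\Delta$, which gives (8). Otherwise add $(s/\bar u)\mathbb 1_C$. Along this step the derivative in direction $\mathbb 1_C$ is at most $\bar g+3s\bar u\le-\bar u/(5\alpha)$. So $\Psi$ falls by at least $s/(5\alpha)$. ∎

We compute with $\log^{O(1)}n$ bits. The resulting errors are $n^{-\omega(1)}$, and the slack in the constants of this proof absorbs them.

### Minimization within a phase

Put

$$\theta=\mu/\delta,\qquad R=\eta^{-5}\delta^{-6},\qquad\varepsilon=\eta^3/R,\qquad a=a_P=\eta\sigma_P,$$

$$\psi_{\gamma,\theta}(s)=\gamma s-\theta\ln(1+\gamma s/\theta),\qquad S(t)=a\ln\bigl(2\cosh(t/a)\bigr).$$

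Give each piece a further variable $c_P$. Define $\Phi(y,z,c)$ by making three changes to $\widehat F(y,z)$.

1. Each explicit edge, unary term, and link has the form $\gamma|t|$. Replace it with $\psi_{\gamma,\theta}(|t|)$. We call these the *explicit terms*.
2. On each edge of a piece, replace $\beta|z_e|$ with $\varphi_P(z_e)$, where $\varphi_P(t)=\psi_{\beta,\mu}(S(t))$.
3. For each node $u\in P$, add the *wall* $\mu n\cosh\bigl((z_u-c_P)/(R\sigma_P)\bigr)$.

An explicit term is $\theta$-regular with weight $\omega=\theta/(|t|+\theta/\gamma)$. Its derivative is $(\gamma-\omega)\operatorname{sgn}t$. A function $\theta'\cosh(t/b)$ with $\theta'\ge\theta$ is $\theta$-regular with weight $(\theta'/b)\cosh(t/b)$. We regard the unary terms as edges to one extra coordinate, normalized to zero. The graph formed by the explicit terms and walls is then connected.

On a piece, $\varphi'(t)=\beta\frac{S(t)}{S(t)+\mu/\beta}\tanh(t/a)$. Hence $\rho(t)=\beta-|\varphi'(t)|$ satisfies

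$$\max\Bigl\{\beta\Bigl(1-\tanh\frac{|t|}a\Bigr),\ \frac{\mu}{S(t)+\mu/\beta}\Bigr\}\le\rho(t)\le\beta\Bigl(1-\tanh\frac{|t|}a\Bigr)+\frac\mu{S(t)}.\tag{9}$$

Also $S(t)-|t|=a\ln(1+e^{-2|t|/a})\le a$ and $\varphi''\le\mu/S^2+\beta/(a\cosh^2(t/a))$. Therefore

$$0\le\varphi''(t')=O\bigl(a^{-2}[\mu+\beta(S(t)-|t|)]\bigr)\qquad\text{if }|t'-t|\le a.\tag{10}$$

Let $E=\sum\beta(S(z_e)-|z_e|)$, summed over the edges of the pieces, and let $H$ be the sum of the walls. The coefficients of all the subtracted logarithms add up to $\tilde O(\eta G)$. Each of these logarithms is at most $\ln(1+(\widehat F+E)/\mu)$. Consequently,

$$\Phi\le F^*+3G\quad\Longrightarrow\quad F^*\le\widehat F+E+H\le\Phi+\tilde O(\eta G).\tag{11}$$

At such points $\widehat F-F^*$, $E$, and $H$ are $O(G)$. Moreover $|z_u-c_P|=\tilde O(R\sigma_P)$, and all variables are polynomially bounded.

Start with $y=x$, $z_u=x_u$, and $c_P$ a median of $x$ on $P$. Then $H=\tilde O(\eta G)$ by (a). An edge contributes at most $\eta\mu$ to $E$ in a flat piece, and $n^{-\omega(1)}$ in an oriented one. So initially $\Phi\le F^*+2G$.

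We proceed in *rounds*. Let $\pi^\circ=(y^\circ,z^\circ,c^\circ)$ be the current point. Put

$$d_u=(z_u-c_P)-(z_u^\circ-c_P^\circ),\qquad T=\frac{\varepsilon^2G}{n}\sum_P\sum_{u\in P}\Bigl(\cosh\frac{d_u}{\varepsilon a_P}-1\Bigr).$$

The summands of $T$ are $\theta$-regular, because $\varepsilon^2G/n\ge\theta$. Form $\Psi$ from $\Phi$ by adding $T$ and replacing each $\varphi_P(z_e)$ with its tangent at $z_e^\circ$. Run Lemma 6 from $\pi^\circ$. If $T\le\varepsilon^2G/\eta$ at the resulting point, stop. Otherwise begin a new round there, keeping the same data structure.

**Lemma 7.** *The rounds take total time $\delta n^{2+o(1)}$. Throughout them, $\Phi\le F^*+3G$ and $|d_u|=\tilde O(\varepsilon a_P)$.*

*Proof.* Suppose inductively that $\Phi(\pi^\circ)\le F^*+2G$. During the round, $\Psi\le\Psi(\pi^\circ)=\Phi(\pi^\circ)$. Let $q=\max_u|d_u|/(\varepsilon a_P)$. The explicit terms and walls are nonnegative, and the tangents sum to at least $-n^{O(1)}q$. Hence $\cosh q\le n^{O(1)}(1+q)$, so $q=O(\log n)$. By (10) and (11) at $\pi^\circ$,

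$$|\Phi+T-\Psi|=\tilde O(\varepsilon^2G).$$

This gives $\Phi\le F^*+3G$, and with it the boundedness assumptions of Lemma 6.

A round other than the last therefore lowers $\Phi$ by at least $\varepsilon^2G/(2\eta)$, and by at least as much as it lowers $\Psi$. By (11), there are $O(\varepsilon^{-2})$ rounds, and the decreases of $\Psi$ in all rounds add up to $O(G)$. The descents take time $(G/\theta)n^{o(1)}=\delta n^{2+o(1)}$. Between rounds there are $\tilde O(n)$ updates.

It remains to compute the linear term. At each node we need the sum of $\varphi'(z_e^\circ)$ over its edges. In the strip $|\operatorname{Im}t|\le a/2$ we have $\operatorname{Re}S>0$ and $|\tanh(t/a)|\le1$. Thus $\varphi'$ is analytic there and bounded by $\beta$.

Divide the range of $z^\circ$ on a piece into $\tilde O(R/\eta)$ intervals of length $a/4$. For columns $v$ in an interval with center $o$, expand $\varphi'(z_u^\circ-z_v^\circ)$ in powers of $(z_v^\circ-o)/a$. Truncation at degree $\log^2n$ gives error $n^{-\omega(1)}$. The sums of one power over the neighbors of all rows are given by one product with $A_j$. The coefficients for one row take polylogarithmic time by power series arithmetic. Sums at the columns are computed in the same way.

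Multiplying the numbers of rounds, pieces, and intervals gives the total time

$$\varepsilon^{-2}\kappa^{-1}R\,n^{1+o(1)}=\delta^{-20}n^{1+o(1)}=\delta n^{2+o(1)}.\qquad∎$$

### The new state

Let $\pi'=(x',z',c')$ be the final point, and let $z^\circ$ refer to the start of the last round. On the edges of the pieces put $\xi_e=\varphi'(z_e^\circ)$ and $\rho_e=\beta-|\xi_e|$. By Lemma 7, $|z_e'-z_e^\circ|\le a/2$.

For a node $u$, let $\omega_u^H$ and $\omega_u^T$ be the weights at $\pi'$ of its wall and of its summand in $T$. Put $\Omega_u=\omega_u^H+\omega_u^T$. The stopping rule and (11) give

$$\sum_u\sigma\omega_u^T=O(\varepsilon G/\eta^2)=O(\eta G/R),\qquad\sum_u\sigma\Omega_u=O(G/R).\tag{12}$$

Call $u$ *heavy* if $\sigma\Omega_u>\tau$, where $\tau=\eta^4\delta^5G/n$. Let $X'$ consist of the vertices that have a heavy node or a node with $|x_u'-z_u'|>a/4$.

**Lemma 8.** $|X'|\le\delta n$.

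*Proof.* By (12), there are $O(\eta\delta n)$ heavy nodes. Since $w_e\le\beta_e$, the triangle inequality, (4), and (11) give, over the edges of the pieces,

$$\sum w_e|z_e'|\le\sum w_e|x_e'|+\widehat F(x',z')-F(x')=O(G).$$

Hence $\sum|z_e'|/\sigma=O(n^2/\eta)$. All but $O(\eta\delta n)$ nodes are therefore not heavy and satisfy $\sum_{e\ni u}|z_e'|/\sigma\le n/(\eta^2\delta)$.

For such a node, (9) and the Cauchy–Schwarz inequality give

$$\sum_{e\ni u}\rho_e\ge\sum_{e\ni u}\frac{\mu}{|z_e'|+2\sigma}\ge\frac\mu\sigma\cdot\frac{(\kappa n)^2}{n/(\eta^2\delta)+2n}\ge\frac{\tau}{2\eta\sigma}.$$

Let $\omega$ be the weight of its link. The derivative of the link has absolute value $\beta\deg_P(u)-\omega$. Applying (8) to both directions of the coordinate $z_u$ yields

$$\sum_{e\ni u}\rho_e-\omega-\Omega_u\le\tfrac12(\omega+\Omega_u).$$

Thus $\omega\ge\tau/\sigma$, and $|x_u'-z_u'|\le\theta/\omega\le\sigma/(\eta^3\delta^6n)\le a/4$. ∎

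*Proof of Proposition 3.* We show that $(x',X')$ is a $(G/2)$-state. Given $y$, let $\zeta_u$ be the clipped value of $y_u$ at heavy nodes, and $y_u$ at all other nodes. Apply (8) with $\Delta=(y,\zeta,(\operatorname{med}_P)_P)-\pi'$.

For each term, let $t$ be its argument at $\pi'$ and $s$ its argument at $\pi'+\Delta$. For an explicit term or an edge of a piece, with coefficient $\gamma$ and slope $\xi$ in $\Psi$, define the *residual* $\gamma|s|-\xi s\ge0$. Let $\operatorname{Res}(y)$ be the sum of the residuals. We estimate the contributions to (8).

*Explicit terms.* Here $\omega|s|$ is at most the residual and $\omega|t|\le\theta$. Hence

$$\xi(s-t)+\tfrac12\omega|s-t|\le\gamma|s|-\gamma|t|-\tfrac12(\gamma|s|-\xi s)+\tfrac32\theta.$$

*Edges of the pieces.* The contribution is exactly

$$\beta|s|-\beta|t|-(\beta|s|-\xi_es)+K_e,\qquad K_e=\beta|z_e'|-\xi_ez_e'.$$

*Walls and $T$.* Take $t=z_u'-c_P'$ and $s=\zeta_u-\operatorname{med}_P$. Since $v(\frac12\cosh v-\sinh v)\le1$ for $v\ge0$, a wall contributes at most $\frac32\omega_u^H|s|+\mu n$. A summand of $T$ contributes at most $\frac32\omega_u^T(|s|+|t|)$.

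By (12) and $|t|=\tilde O(R\sigma)$, we have $\sum\omega_u^T|t|=\tilde O(\eta G)$. The sum of $\Omega_u|s|$ over heavy nodes is $O(WG/R)$, by (12). Over the other nodes it is $O(\tau n\Gamma(y)/(\eta\kappa G))$, by (5). Both are $O(\eta\Gamma(y))$.

Add these estimates and use (6). With $K=\sum K_e$, we obtain

$$\widehat F(x',z')+\tfrac12\operatorname{Res}(y)\le F(y)+K+\tilde O(\eta)\Gamma(y).\tag{13}$$

Next we show that $K=\tilde O(\eta G)$. By (9), there are three cases.

- If $|z_e^\circ|\le2a$, then $\rho_e\ge\beta/30$, so $K_e=O(a\rho_e)$.
- If $2a<|z_e^\circ|\le a\log^2n$, then $K_e=\rho_e|z_e'|=\tilde O(a\rho_e)$.
- If $|z_e^\circ|>a\log^2n$, then $K_e=\rho_e|z_e'|\le3\mu$.

Thus $K\le\tilde O(\eta)\sum\sigma\rho_e+\tilde O(\eta G)$.

Take $y=x$. By (a), clipping changes nothing. An edge of an oriented piece has residual at least $\sigma\rho_e$, while $\sigma\rho_e\le\mu$ in a flat piece. So (13) gives

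$$\sum\sigma\rho_e\le\operatorname{Res}(x)+\tilde O(\eta G)\le2K+O(G).$$

It follows that $K=\tilde O(\eta G)$.

Now (13), with $y$ a minimizer, gives $F(x')\le F^*+G/2$. For arbitrary $y$ it gives

$$\operatorname{Res}(y)\le4\bigl(F(y)-F^*+G/2\bigr).$$

Define $w_e'$ and $N_e'$ from $x'$ and $G/2$. It remains to check that every edge with no end in $X'$ has residual at least $N_e'(y)/60$. The residual of such an edge is $\beta_e|y_e|-\xi_ey_e$.

For an explicit edge, $\xi_e$ has the sign of $x_e'$ and $\beta_e-|\xi_e|\ge w_e'/2$. Its residual is therefore at least $w_e'|y_e|/2$ and at least $\beta_e(-y_e\operatorname{sgn}x_e')^+$.

For an edge of a piece, $|x_e'-z_e^\circ|\le a$. If $|z_e^\circ|\le2a$, the residual is at least $\beta|y_e|/30\ge N_e'(y)/60$. Otherwise $\xi_e$ has the sign of $x_e'$ and $S(z_e^\circ)\le3|x_e'|$. Then $\rho_e\ge w_e'/4$ by (9), and we conclude as for an explicit edge.

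This proves (4) for the new state. Lemmas 4, 7, and 8 supply the running time and the bound on $|X'|$. ∎

### Evaluation of $\widehat{\mathbf m}_{\exp}$ and $\widehat{\mathbf m}_{\rm gaus}$

*Proof of Theorem 1.* As in [1], put $s_l=m(l)-m(l-1)$ and $x_i(l)=\mathbb 1_{m_i\ge m(l)}$. Any function of one label is affine in these ordered Boolean variables.

(i) With $Q(m)=(m-m(0))(m-m(k))$, we have

$$|m_i-m_j|=\sum_ls_l|x_i(l)-x_j(l)|,$$

$$(m_i-m_j)^2=\sum_{l,l'}s_ls_{l'}|x_i(l)-x_j(l')|+Q(m_i)+Q(m_j).$$

Enforce the order by fewer than $kn$ listed arcs of sufficiently large polynomial weight. Both energies (1) then have the form (2) on $kn$ variables.

Expand the weights and the $s_l$ in binary. This writes each capacity matrix as a positive combination of $O(\log^3n)$ zero–one matrices. Each is the Kronecker product of a stationary matrix with a diagonal or rank-one matrix. So the capacity matrices are fast, and Theorem 2 applies.

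(ii) Up to a constant, $U_1=\sum_ls_lu_l(\mathbf x(l))$, where

$$u_l(b)=\sum_{i,j}\beta_{i,j}|b_i-b_j|+\sum_i\frac{D_i(m(l))-D_i(m(l-1))}{s_l}\,b_i.$$

By convexity, the linear coefficients are nondecreasing in $l$. Hence, for $l<l'$,

$$u_l(b\vee b')+u_{l'}(b\wedge b')\le u_l(b)+u_{l'}(b').$$

Every minimizer of one $u_l$ therefore extends to an ordered family of minimizers, and so to an optimal labeling (see [1, 4]).

Minimize the integer function $s_lu_l$ at the middle threshold and recurse on the two resulting vertex sets. The edges between the sets only add linear functions to the data terms. There are $O(\log n)$ levels of recursion.

On each level, at most $n^{1/42}$ sets have $n^{41/42}$ or more vertices. For these, apply Theorem 2 to the restricted matrix and update the data terms by matrix–vector products. For each smaller set, read all its weights and use [5]. Both kinds of sets cost $n^{2-1/42+o(1)}$ per level. ∎

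## 4. Applications

The algorithms below succeed with high probability. Data are polynomially bounded integers unless stated otherwise.

**Image processing.** The weights may also depend on the observed grey values, as in $\beta_{i,j}=B(i-j,f_i,f_j)\ge0$. If there are $\log^{O(1)}n$ grey values, splitting the matrix by the pair $(f_i,f_j)$ shows that it is fast. Theorem 1 therefore holds for these contrast-sensitive priors.

**Real parameters.** Polynomially bounded real weights and data terms can be rounded so that the energy changes by at most $n^{-c}/2$, for any fixed $c$. The bounds of Theorem 1(i) then give a labeling whose posterior probability is at least $\exp(-n^{-c})$ times the maximum.

**Statistical physics.** Consider the Ising model in a box with arbitrary translation-invariant ferromagnetic couplings and an arbitrary external field. An exact ground state can be found in time $n^{2-1/21+o(1)}$, whatever the range of the interaction.

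**Graphs defined by sums.** Given $A,B,C\subseteq\{1,\dots,n\}$, form the bipartite graph that joins $a\in A$ to $b\in B$ when $a+b\in C$. Its matrix is fast. By the usual reduction to a minimum cut, a minimum vertex cover, and hence the size of a maximum matching, can be found in time $n^{2-1/21+o(1)}$.
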